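# Minimax Test-Time Training on Every Video Stream

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang et al. (2025) explain the benefit of locality in online test-time training (TTT) with a bias-variance bound for sliding windows. We replace that bound with the minimax excess loss of each frame of each video, attained by a streaming rule that weights past frames by their distance to the current one. We then study the total loss over $T$ frames. Shuffling a video changes the online minimax value by at most a factor of 4, and the guarantee of our rule by at most an absolute constant. On every video, the rule is within $O(\log T)$ of the best algorithm designed for that video when distances are Euclidean, and within $O(\log^2T)$ in any norm. Both factors are tight for its guarantee. In the Euclidean case, every averaging rule actually loses the factor $\log T$ on some video. The lower bounds need only logarithmically many model parameters, and no constant depends on the dimension of the frames.

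## 1 Introduction

A model that keeps training on a video has to decide which frames to train on. Using more frames removes noise from the self-supervised gradient, while using dissimilar frames adds bias. Wang et al. (2025) formalize this for a window of the last $k$ frames. They bound the excess main task loss by

$$\frac1{2\alpha}\Big(k^2\beta^2\eta^2+\frac{\sigma^2}{k}\Big),\tag{1}$$

where $\eta$ limits the change between adjacent frames. The bound sees a video only through $\eta$, so it cannot tell a camera that circles a room from one that never returns. It also leaves open whether a non-local algorithm could do much better.

This paper asks two questions about a *given* video. What is the smallest excess loss that any algorithm can guarantee? How much is lost by training locally?

For a single frame, **locality is minimax optimal** (Theorem 1). The optimal value never exceeds (1), and can be smaller by an unbounded factor.

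For the whole video, the worst cases of different frames need not occur together. The optimal total is the value of a convex program (Theorem 2). Up to constants, **the order of the frames does not matter**, either for this optimum or for our local guarantee (Theorem 3). Temporal smoothness can therefore be dropped.

Our main result compares the two totals. **The worst-case price of locality is $\Theta(\log T)$** for Euclidean frames, and $\Theta(\log^2T)$ for general norms (Theorem 4).

## 2 Related Work

### 2.1 Learning under Drift

Besbes et al. (2015) and Cutler et al. (2023) analyze stochastic optimization with a drifting objective. Mazzetto and Upfal (2023) and Huang and Wang (2023) choose the window from data. Recent matching upper and lower bounds cover drifting affine fixed points (Khodadadian, 2026) and recovery after a shift in test-time adaptation (Zhou et al., 2026). These works measure change along the time axis. Our benchmark depends on all distances between frames.

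### 2.2 Local Learning

Minimax linear weights for regression at a point go back to Sacks and Ylvisaker (1978). Anava and Levy (2016) derive weights of the same triangular shape in a metric space. For scalar Gaussian observations, Donoho (1994) shows that linear estimation at a point is within a small constant of minimax. For total squared error, Juditsky and Nemirovski (2018) show that a semidefinite program is within a logarithm of minimax, using the Gaussian priors of Pinsker (1980). Theorems 1 and 2 adapt these tools. In particular, our offline program is that of Juditsky and Nemirovski, and the gaps close because gradients have many coordinates.

Guarantees for local regression on streams or general designs usually involve covering numbers or an intrinsic dimension (Kulkarni and Posner, 1995; Kpotufe, 2011; Kpotufe and Orabona, 2013). Theorems 3 and 4 are two-sided on every video, with no such parameter. To our knowledge they are new.

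Their proofs borrow three ideas:

- Log-determinants relate causal to non-causal Gaussian estimation (Guo et al., 2005; Srinivas et al., 2010).
- Volume growth telescopes across scales, as in measured descent (Krauthgamer et al., 2005).
- Cubes and expanders obstruct embeddings into Hilbert space (Enflo, 1969; Linial et al., 1995).

## 3 Background: The Sliding-Window Bound

**Notations.** The frames $x_1,\dots,x_T$ lie in a normed space, and $T\ge2$. Frame $t$ has a main task loss $\ell_m^t$ and a self-supervised loss $\ell_s^t$, both differentiable in $\theta\in\mathbb R^p$. We write $|\cdot|$ for Euclidean norms, and $c,C$ for positive absolute constants.

**Assumptions.** We use the model of Wang et al., with $\alpha,\beta,\sigma>0$.

1. Each $\ell_m^t$ is $\alpha$-strongly convex, and $|\nabla\ell_m^i(\theta)-\nabla\ell_m^j(\theta)|\le\beta\|x_i-x_j\|$ for all $i,j,\theta$.
2. $\|x_{t+1}-x_t\|\le\eta$.
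3. $\nabla\ell_m^t=\nabla\ell_s^t+\delta_t$, where the $\delta_t$ are uncorrelated random vectors, constant in $\theta$, with mean zero and $\mathbb E|\delta_t|^2\le\sigma^2$.

An *instance* on a video is a choice of losses and noise satisfying Assumptions 1 and 3. We use Assumption 2 only for comparison with (1).

**Problem statement.** An algorithm outputs $\hat\theta_t$ after seeing $\ell_s^i$ for $i\in I_t$. Online, $I_t=\{1,\dots,t\}$. Offline, $I_t=\{1,\dots,T\}$. Subscripts "on" and "off" specify the setting, and statements without them hold in both. Normalize

$$d_{ij}=\frac{\beta\|x_i-x_j\|}{\sigma},\qquad \gamma=\frac{\beta\eta}{\sigma},\qquad \mathcal E_t=\frac{2\alpha}{\sigma^2}\,\mathbb E\big[\ell_m^t(\hat\theta_t)-\min\ell_m^t\big].$$

Then (1) reads $\mathcal E_t\le k^2\gamma^2+1/k$. Our lower bounds cover randomized algorithms that know every $d_{ij}$ in advance.

**Remark on assumptions.** Assumption 3 spells out what the proof of (1) uses. Noise that depends on $\theta$ is treated in Section 7. Our upper bounds also hold when the assumptions and the minimizations are restricted to a closed convex neighborhood.

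The proof of (1) drops a cross term between bias and noise. That term need not vanish when the bias depends on $\theta$, but an extra factor of $5/4$ repairs the bound (Appendix A). Our method has no such term.

## 4 Test-Time Training with Weighted Memory

Fix a reference point $\theta_0$, such as the pre-trained model. For each frame, store $z_i=\nabla\ell_s^i(\theta_0)$. Given weights $w\in\mathbb R^T$ supported on $I_t$, output

$$\hat\theta_t=\arg\min_\theta\ \ell_s^t(\theta)+\Big\langle\sum_i w_iz_i-z_t,\ \theta\Big\rangle.\tag{2}$$

The linear correction is a standard device for variance reduction (Johnson and Zhang, 2013).

The **local rule** uses the probability vector on $I_t$ that attains

$$\rho_t=\min_w\ \Big(\sum_iw_id_{ti}\Big)^2+|w|^2.$$

The solution is $w_i\propto(h-d_{ti})_+$, where $\sum_{i\in I_t}d_{ti}(h-d_{ti})_+=1$. If all these distances vanish, $w$ is uniform. Online, the rule uses nothing about future frames.

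## 5 Results

### 5.1 A Single Frame

**Theorem 1.** *Fix a video, a frame $t$, and $\varepsilon\in(0,1/2)$.*

*(a) The local rule has $\mathcal E_t\le\rho_t$ on every instance.*

*(b) If $p\ge16\varepsilon^{-2}\ln(2/\varepsilon)$, every algorithm has $\sup\mathcal E_t\ge(1-2\varepsilon)\rho_t$, with the supremum over instances.*

*(c) Online and under Assumption 2, $\rho_t\le(k-1)^2\gamma^2/4+1/k$ for all $k\le t$. Also $\rho_t\le(4/3)^{1/3}\gamma^{2/3}$ for $t\ge(6/\gamma^2)^{1/3}$, and this constant is best possible.*

**Bias-variance trade-off.** No window makes (1) smaller than $(27/4)^{1/3}\gamma^{2/3}$ in these units. Part (c) lowers the constant from about 1.89 to its optimal value, about 1.10. The gain is larger when the camera returns. A frame seen $n$ times has $\rho_t\le1/n$, so $\rho_t\to0$ on a periodic video.

### 5.2 The Whole Video

Let $\mathcal K$ be the set of positive semidefinite $T\times T$ matrices with $K_{ii}+K_{jj}-2K_{ij}\le d_{ij}^2$ for all $i,j$. With $e_t$ the $t$-th basis vector, define

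$$J_t(w,K)=(e_t-w)^\top K(e_t-w)+|w|^2,\qquad v_t(K)=\min_{\operatorname{supp}w\subseteq I_t}J_t(w,K),$$

$$R=\sup_{K\in\mathcal K}\sum_tv_t(K),\qquad L=\sum_t\rho_t.$$

**Theorem 2.** *For every video, there are weights for which (2) has $\sum_t\mathcal E_t\le R$ on every instance. If $\varepsilon\in(0,1/2)$ and $p\ge16\varepsilon^{-2}\ln(2T/\varepsilon)$, every algorithm has $\sup\sum_t\mathcal E_t\ge(1-2\varepsilon)R$.*

These weights may be negative, and they depend on all distances in the video. Thus $R$ is the benchmark set by an algorithm tailored to the video, while $L$ is the guarantee of the local rule. Appendix A proves both theorems.

## 6 Analysis on Locality

### 6.1 Temporal Order

Let $N_t(r)=\#\{i\le T:d_{ti}\le r\}$. The following two quantities ignore the order of the frames:

$$\Psi=\max_{K\in\mathcal K,\ \operatorname{diag}K\le1}\ln\det(I+K),\qquad Q=\sum_t\int_0^1\min\Big\{r^2,\frac1{N_t(r)}\Big\}\frac{dr}r.$$

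**Theorem 3.** *For every video in every norm:*

*(a) $\Psi/2\le R_{\rm on}\le2\Psi$.*

*(b) $cQ\le L_{\rm on}\le CQ$.*

*(c) $R_{\rm off}\le R_{\rm on}\le2R_{\rm off}\ln(eT/R_{\rm off})$.*

Appendix B gives the proof. By (b) and Theorem 1(c), the local rule has average excess $O(\gamma^{2/3}+T^{-1}\ln T)$ on *every permutation* of a video satisfying Assumption 2. Part (c) is tight up to a constant for a static video, where $R_{\rm off}=1$ and $R_{\rm on}=\sum_t1/t$.

### 6.2 The Price of Locality

**Theorem 4.** *Let $\Lambda=\ln T$ for the Euclidean norm on frames, and $\Lambda=\ln^2T$ for a general norm. On every video, both online and offline,*

$$R\le L\le C\Lambda R.$$

*In each of the four cases, there are arbitrarily long videos with $L\ge c\Lambda R$. On the Euclidean examples, for $p\ge\log_2T$, a single instance forces $\sum_t\mathcal E_t\ge cR\ln T$ for every choice of probability weights, including every sliding window.*

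Appendix C gives the proof. Combined with Theorem 2, this shows that for $p\ge256\ln(8T)$, one streaming rule is within $O(\Lambda)$ of minimax on all videos at once. Within the family (2), removing the Euclidean logarithm requires weights that are not averages.

## 7 Discussion

**Shuffling.** Wang et al. observe that shuffling badly hurts their algorithm. In their model, Theorem 3 attributes this to choosing memory by recency. Choosing it by distance, as in local learning (Bottou and Vapnik, 1992), keeps the guarantee up to a constant.

**Noise that depends on the parameters.** Suppose instead of Assumption 3 that the $\ell_s^i$ are independent and $\alpha$-strongly convex, with $\mathbb E\delta_i(\theta)=0$ and $\mathbb E\sup_\theta|\delta_i(\theta)|^2\le\sigma^2$. Minimizing $\sum_iw_i\ell_s^i$ with the local weights then gives $\mathcal E_t\le2\rho_t$ (Appendix A). Our hard instances satisfy these conditions, so the $O(\Lambda)$ comparison persists.

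**Limitations.** Like the tuned bound (1), our upper bounds assume exact minimization and knowledge of $\beta/\sigma$. The local rule also stores past frames and gradients. We do not know whether one streaming algorithm can be within a constant of $R_{\rm on}$ on every video.

## Appendix A. Proofs of Theorems 1 and 2

We use two elementary facts. First, if $g\sim N(0,K)$ and $\xi\sim N(0,I)$ are independent, then $v_t(K)$ is the variance of $g_t$ given $(g_i+\xi_i)_{i\in I_t}$. Second, for $f\in\mathbb R^T$, $u>0$ and $w$ supported on $S$, Cauchy–Schwarz gives

$$(f_t-\langle w,f\rangle)^2+\frac{|w|^2}u\ \ge\ \frac{f_t^2}{1+u\sum_{i\in S}f_i^2}.\tag{3}$$

**Lemma 1.** *For every instance there is $G\in\mathcal K$ such that (2) has $\mathcal E_t\le J_t(w,G)$ for all $t$ and $w$.*

**Proof of lemma.** Let $G$ be the Gram matrix of $g_i=\nabla\ell_m^i(\theta_0)/\sigma$. It lies in $\mathcal K$ by Assumption 1. Up to a constant, the objective in (2) equals $\ell_m^t+\langle\zeta,\cdot\rangle$, where $\zeta=\sum_iw_iz_i-\sigma g_t$. If $\theta^*$ minimizes $\ell_m^t$, strong convexity gives

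$$\ell_m^t(\hat\theta_t)-\ell_m^t(\theta^*)\le\langle\zeta,\theta^*-\hat\theta_t\rangle-\frac\alpha2|\theta^*-\hat\theta_t|^2\le\frac{|\zeta|^2}{2\alpha}.$$

By Assumption 3, $\mathbb E|\zeta|^2\le\sigma^2J_t(w,G)$. ∎

**Lemma 2.** *Let $K\in\mathcal K$, let $S$ be a set of frames, and let $p\ge16\varepsilon^{-2}\ln(2T/\varepsilon)$. Every algorithm has $\sup\sum_{t\in S}\mathcal E_t\ge(1-2\varepsilon)\sum_{t\in S}v_t(K)$. If $K$ has rank one, $p\ge16\varepsilon^{-2}\ln(2/\varepsilon)$ suffices.*

**Proof of lemma.** With independent $\xi_t\sim N(0,I_p/p)$, take

$$\ell_m^t(\theta)=\tfrac\alpha2|\theta|^2+\sigma\langle g_t,\theta\rangle,\qquad \ell_s^t(\theta)=\ell_m^t(\theta)+\sigma\langle\xi_t,\theta\rangle.\tag{4}$$

The algorithm observes $g_i+\xi_i$ for $i\in I_t$. Its normalized excess is $X_t=|g_t+\alpha\hat\theta_t/\sigma|^2$.

Draw the $p$ coordinate sequences of $(g_t)$ independently from $N(0,K/((1+\varepsilon)p))$. Then (4) is an instance on the event $E$ that $|g_i-g_j|\le d_{ij}$ for all $i,j$. Each pair fails with probability at most $\Pr(\chi_p^2>(1+\varepsilon)p)\le e^{-p\varepsilon^2/8}$. In rank one, a single such event covers all pairs. In both cases $\Pr(E^c)\le\varepsilon^2/4$.

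Given the observations, $g_t$ is Gaussian with covariance $(v/p)I_p$, where

$$v=v_t\big(K/(1+\varepsilon)\big)\ge v_t(K)/(1+\varepsilon).$$

Among balls of equal radius, the one centered at the mean has the largest Gaussian measure (Anderson, 1955). Hence $X_t$ stochastically dominates $vY$, where $Y=\chi_p^2/p$ has $\mathbb EY=1$ and $\mathbb EY^2\le3$. For $v>0$, use $\min(y,a)\ge y-y^2/(4a)$ with $a=2v/\varepsilon$:

$$\mathbb E[X_t1_E]\ge\mathbb E\min(vY,a)-a\Pr(E^c)\ge v\Big(1-\frac{3\varepsilon}8-\frac\varepsilon2\Big)\ge(1-2\varepsilon)v_t(K).$$

Since $E$ depends only on $g$, the supremum over instances is at least $\sum_{t\in S}\mathbb E[X_t1_E]$. ∎

**Proof of Theorem 1.** For a probability vector $w$ and any $K\in\mathcal K$, the triangle inequality gives $J_t(w,K)\le(\sum_iw_id_{ti})^2+|w|^2$. This proves (a), and also $v_t(K)\le\rho_t$.

For (b), put $f_i=(h-d_{ti})_+$ with $h$ from Section 4. Then $ff^\top\in\mathcal K$. With sums over $I_t$, the equation for $h$ gives $1+\sum f_i^2=h\sum f_i$. Using $w\propto f$ on the left and (3) on the right,

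$$\rho_t\le\frac{1+\sum f_i^2}{(\sum f_i)^2}=\frac{h^2}{1+\sum f_i^2}\le v_t(ff^\top)\le\rho_t.$$

So these weights are optimal, and Lemma 2 gives (b). If all distances to $I_t$ vanish, use a constant $f$ tending to infinity.

For (c), uniform weights on the last $k$ frames give the first bound. Next let $H=(6/\gamma^2)^{1/3}$ and $w_{t-j}=\int_j^{j+1}2H^{-2}(H-y)_+\,dy$. The mean lag is at most $H/3$, and $|w|^2\le4/(3H)$. Thus

$$\rho_t\le\frac{\gamma^2H^2}9+\frac4{3H}=\frac2H=(4/3)^{1/3}\gamma^{2/3}.$$

For $d_{ij}=\gamma|i-j|$, $t\ge2H$ and $\gamma\to0$, the exact solution has $h\sim\gamma H$ and $\rho_t=h/\sum f_i\sim2/H$. ∎

**Proof of Theorem 2.** Lemma 2 gives the lower bound. Since $J_t(e_t,K)=1$, the minimum defining $v_t$ can be restricted to the compact convex set $|w|\le1$. The function $\sum_tJ_t(w^t,K)$ is continuous, convex in the weights, and affine on the convex set $\mathcal K$. The minimax theorem (Sion, 1958) gives weights with $\sup_K\sum_tJ_t(w^t,K)=R$. Now apply Lemma 1. ∎

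**The cross term in (1).** Take $\alpha=\sigma=1$, $k=t=2$, independent random signs $\delta_i$, and

$$\ell_m^1=\theta^2/2,\qquad \ell_m^2=\theta^2/2+\gamma\sqrt{1+\theta^2}.$$

Expanding the window minimizer in $\gamma$ gives $\mathcal E_2=\frac12+(\frac{3\sqrt2}4-1)\gamma+O(\gamma^2)$. This exceeds $\frac12+4\gamma^2$ for small $\gamma$.

In general, the window minimizer $\tilde\theta$ satisfies $|\nabla\ell_m^t(\tilde\theta)|\le k\beta\eta/2+|\bar\delta|$, where $\bar\delta$ is the average noise. The square of this is at most $\frac54(k^2\beta^2\eta^2+|\bar\delta|^2)$, which gives (1) with the factor $5/4$.

**Noise that depends on $\theta$.** We use a stability argument (Bousquet and Elisseeff, 2002). Let $D_i=\ell_m^i-\ell_s^i$, and let $\tilde\theta$ minimize $\sum_jw_j\ell_s^j$. Let $\theta^{(i)}$ be the minimizer after replacing $\ell_s^i$ by $\ell_m^i$.

Strong convexity gives $|\tilde\theta-\theta^{(i)}|\le w_i\sup|\delta_i|/\alpha$. Independence gives $\mathbb E[D_i(\theta^{(i)})-D_i(\theta^*)]=0$. Hence $\mathbb E[D_i(\tilde\theta)-D_i(\theta^*)]\le w_i\sigma^2/\alpha$. With $\Delta=|\tilde\theta-\theta^*|$,

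$$\ell_m^t(\tilde\theta)-\ell_m^t(\theta^*)\le-\frac\alpha2\Delta^2+\sigma\Delta\sum_iw_id_{ti}+\sum_iw_i\big[D_i(\tilde\theta)-D_i(\theta^*)\big].$$

Therefore $\mathcal E_t\le(\sum_iw_id_{ti})^2+2|w|^2\le2\rho_t$.

## Appendix B. Proof of Theorem 3

**Lemma 3.** *For every $K\in\mathcal K$, there is $K'\in\mathcal K$ with unit diagonal and $v_t(K)\le2v_t(K')$ for all $t$.*

**Proof of lemma.** Write $K$ as the Gram matrix of vectors $\phi_i$, and set $K'_{ij}=\exp(-|\phi_i-\phi_j|^2/2)$. This Gaussian kernel is positive semidefinite, and $2-2K'_{ij}\le d_{ij}^2$.

Fix $t$. Put $\bar\phi_i=\phi_i-\phi_t$ and $a_i=K'_{ti}\le1$. By the Schur product theorem,

$$K'=\big(a_ia_je^{\langle\bar\phi_i,\bar\phi_j\rangle}\big)_{ij}\succeq\big(a_ia_j(1+\langle\bar\phi_i,\bar\phi_j\rangle)\big)_{ij}.$$

Given $w$ supported on $I_t$, let $w_i'=a_iw_i$ and $s=1-\sum_iw_i'$. Then

$$J_t(w,K')\ge s^2+\Big|\sum_iw_i'\bar\phi_i\Big|^2+|w'|^2.$$

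The weights $w''=w'+se_t$ sum to one. So $J_t(w'',K)=|\sum_iw_i'\bar\phi_i|^2+|w''|^2\le2J_t(w,K')$. ∎

**Proof of (a).** In the scalar Gaussian model of Appendix A, let $\pi_t\le K_{tt}$ be the variance of $g_t$ given the observations before $t$. Then $\det(I+K)=\prod_t(1+\pi_t)$, and online $v_t(K)=\pi_t/(1+\pi_t)$. For $\pi\in[0,1]$,

$$\tfrac12\ln(1+\pi)\le\frac\pi{1+\pi}\le\ln(1+\pi).$$

The left inequality gives $R_{\rm on}\ge\Psi/2$. The right one and Lemma 3 give $R_{\rm on}\le2\Psi$. ∎

**Proof of (c).** The first inequality is immediate. The offline posterior variance at noise variance $1/u$ is

$$V_t(K,u)=[K(I+uK)^{-1}]_{tt}=\min_w\ (e_t-w)^\top K(e_t-w)+|w|^2/u.$$

Differentiating $\ln\det(I+uK)$ gives

$$\ln\det(I+K)=\int_0^1\sum_tV_t(K,u)\,du.\tag{5}$$

For $K\in\mathcal K$ with diagonal at most one, the integrand is at most $\min(T,R_{\rm off}/u)$. So $\Psi\le R_{\rm off}\ln(eT/R_{\rm off})$, and (a) applies. ∎

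For (b) and Appendix C, define in either setting

$$b_t=\min\big\{r>0:\ r^2\,\#\{i\in I_t:d_{ti}\le r\}\ge1\big\}\le1.$$

Then

$$b_t^2/2\le\rho_t\le2b_t^2.\tag{6}$$

The upper bound uses uniform weights within distance $b_t$. The lower bound uses (3) with $f_i=(h-d_{ti})_+$ and $h\uparrow b_t$.

Write $r_t$ for the offline value of $b_t$, and $\mu_t(r)=\min\{r^2,1/N_t(r)\}$. In the rest of this appendix, $b_t$ is the online value, so $r_t\le b_t$.

**Proof of (b), upper bound.** Since $\mu_t(r)=r^2$ for $r<r_t$, we have $\sum_tr_t^2\le2Q$. This handles the frames with $b_t\le40r_t$. For every other frame, we claim

$$\sum_{i:\,d_{ti}\le b_t/4}\int_0^{b_t}\mu_i(r)\,dr\ge\frac{b_t}{32}.\tag{7}$$

Set $h_0=r_t$ and $n_l=N_t(h_l)$, and let $h_{l+1}$ be the least radius with $N_t(h_{l+1})>2n_l$. Stop at the last $h_m\le b_t/4$, and set $h_{m+1}=b_t/4$. For $l\le m$, we have $n_l\ge2^l/r_t^2$. The shell $h_{l-1}<d_{ti}\le h_l$ holds at least $n_l/2$ frames, where for $l=0$ we take the whole ball.

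For $i$ in this shell and $n_l^{-1/2}\le r<h_{l+1}-h_l$, we have $N_i(r)\le N_t(h_l+r)\le2n_l$. Thus $\mu_i(r)\ge1/(2n_l)$, and the left side of (7) is at least

$$\frac14\sum_{l=0}^m\big(h_{l+1}-h_l-n_l^{-1/2}\big)\ge\frac14\Big(\frac{b_t}4-5r_t\Big)\ge\frac{b_t}{32}.$$

Next, for any $i$ and $s>0$, fewer than $s^{-2}$ frames $t$ satisfy both $b_t>s$ and $d_{ti}\le s/2$. Indeed, the last such frame sees all of them within distance $s$. Apply this with $s=2^nr$ to the frames with $b_t\in(s,2s]$, and sum over $n\ge0$:

$$\sum_{t:\ b_t>r,\ d_{ti}\le b_t/4}b_t\le\frac4r.$$

Multiply (7) by $32b_t$, sum over the frames with $b_t>40r_t$, and exchange the sums. These frames have $\sum b_t^2\le128Q$. By (6), $L_{\rm on}\le CQ$. ∎

**Proof of (b), lower bound.** For any frame $j$ and time $t\ge0$, let

$$B_j(t)=\min\Big\{1,\ \inf\big\{r>0:r^2\,\#\{i\le t:d_{ji}\le r\}\ge1\big\}\Big\}.$$

This is nonincreasing in $t$ and 1-Lipschitz in $j$ with respect to $d$. Also $B_t(t)=b_t$ and $B_j(T)=r_j$.

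If $B=B_j(t)<B_j(t-1)$, then $d_{jt}\le B$ and $B_j(t-1)\le B+4B^3$. The second inequality is trivial for $B\ge1/2$. Otherwise, the ball of radius $B$ already held at least $B^{-2}-1$ frames, so $B_j(t-1)\le B/\sqrt{1-B^2}\le B+B^3$.

Define $F_i(t)=\min_j\{B_j(t)+d_{ij}/4\}$. It decreases from $F_i(0)=1$ to $F_i(T)\le r_i$. Suppose it drops at time $t$. Let $j$ attain $F_i(t)$, and put $B=B_j(t)$. Then $B_j$ also drops at $t$, so $d_{jt}\le B$. Minimality of $j$ gives $b_t\ge3B/4$, and the Lipschitz property gives $b_t\le2B$. Hence

$$F_i(t-1)-F_i(t)\le10b_t^3,\qquad F_i(t)\ge b_t/2,\qquad d_{it}\le4F_i(t).$$

For $r\ge F_i(t)$, the last inequality gives $N_i(12r)\ge N_t(8F_i(t))$. Therefore

$$\int_{r_i}^1\frac{dr}{rN_i(12r)}\le\sum_{t:\ F_i\text{ drops at }t}\frac{10b_t^3}{F_i(t)\,N_t(8F_i(t))}.$$

Now fix $t$. Group the indices $i$ that drop at $t$ by $F_i(t)\in[s,2s)$, where $s=2^{n-1}b_t$ and $n\ge0$. Each group has at most $N_t(8s)$ members, so it contributes at most $10b_t^3/s$. All groups together contribute at most $40b_t^2$. Splitting the $i$-th integral in $Q$ at $12r_i$ gives

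$$Q\le72\sum_ir_i^2+40\sum_tb_t^2\le224L_{\rm on}.\qquad∎$$

## Appendix C. Proof of Theorem 4

The main step builds one prior that is hard at every frame and every noise level. For $u\in(0,1]$, let

$$r_t(u)=\min\big\{1,\ \inf\{r>0:ur^2N_t(r)\ge1\}\big\}\in[T^{-1/2},1].$$

**Lemma 4.** *There is $K\in\mathcal K$ with diagonal at most one such that $V_t(K,u)\ge c\,r_t(u)^2/\Lambda$ for all $t$ and all $u\in(0,1]$.*

**Proof of lemma.** Let $q=2$ in the Euclidean case and $q=1$ otherwise, so $\Lambda=(\ln T)^{2/q}$.

*Step 1: a Lipschitz radius at each scale.* For $\lambda>0$, define

$$Z_t(\lambda)=\sum_ie^{-(d_{ti}/\lambda)^q}\in[1,T],\qquad a_t(\lambda)=\lambda\Big(1+4\ln\frac{Z_t(2\lambda)}{Z_t(\lambda)}\Big)^{1/q}.$$

Draw $i$ with probability proportional to $e^{-(d_{ti}/\lambda)^q}$. Jensen's inequality gives

$$Z_t(2\lambda)/Z_t(\lambda)\ge\exp\big(\tfrac12\mathbb E(d_{ti}/\lambda)^q\big).$$

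So $\mathbb E\,d_{ti}^q\le a_t^q/2$, and Markov's inequality gives $Z_t(\lambda)\le2N_t(a_t)$.

Set $s_t(\lambda)=\min_j\{a_j(\lambda)+d_{tj}\}$. It is 1-Lipschitz in $t$, and $\lambda\le s_t\le a_t$. Let $j$ attain the minimum. Every $i$ with $d_{ti}>s_t$ has $d_{ji}\le2d_{ti}$, and $N_j(a_j)\le N_t(s_t)$. Therefore

$$\sum_ie^{-(2d_{ti}/\lambda)^q}\le N_t(s_t)+Z_j(\lambda)\le3N_t(s_t).\tag{8}$$

*Step 2: features at each scale.* We construct unit vectors $\psi_t=\psi_t(\lambda)$ with

$$|\psi_i-\psi_j|\le\frac{Cd_{ij}}\lambda,\qquad |\langle\psi_t,\psi_i\rangle|\le Ce^{-(2d_{ti}/\lambda)^q}\quad\text{whenever }d_{ti}>8s_t.\tag{9}$$

For $q=2$, use the Gaussian kernel $\langle\psi_i,\psi_j\rangle=e^{-4d_{ij}^2/\lambda^2}$.

For $q=1$, let $P_t$ be the probability vector with $P_t(j)\propto e^{-20d_{tj}/\lambda}$. Take unit vectors with $\langle\omega_i,\omega_j\rangle=e^{-16(s_i-s_j)^2/\lambda^2}$, and set $\psi_t=\sqrt{P_t}\otimes\omega_t$.

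The entries of $P_i$ and $P_j$ agree within a factor $e^{40d_{ij}/\lambda}$. So $|\sqrt{P_i}-\sqrt{P_j}|\le20\sqrt2\,d_{ij}/\lambda$. Also $|\omega_i-\omega_j|\le\sqrt{32}\,d_{ij}/\lambda$. This proves the first part of (9).

For the second part, let $D=d_{ti}>8s_t$. If $s_i>D/4$, then $|s_i-s_t|>D/8>\lambda$, so $\langle\omega_t,\omega_i\rangle\le e^{-2D/\lambda}$. Otherwise $s_t,s_i\le D/4$. The normalizer of $P_t$ is at least $N_t(s_t)e^{-20s_t/\lambda}$, so (8) gives

$$P_t\{j:d_{tj}\ge D/2\}\le3e^{-9D/\lambda+20s_t/\lambda}\le3e^{-4D/\lambda}.$$

The same holds with $i$ in place of $t$. Every $j$ is at distance at least $D/2$ from $t$ or from $i$. By Cauchy–Schwarz, $\langle\sqrt{P_t},\sqrt{P_i}\rangle\le2\sqrt3\,e^{-2D/\lambda}$.

*Step 3: combining the scales.* Let $\lambda_n=2^{-n}$. Let $M\le C\ln T$ be the least integer with $8\lambda_M(1+4\ln T)<T^{-1/2}$. Define

$$A_{t,n}=\min\{1,s_t(\lambda_{n-1})\}\ge\lambda_n,\qquad\Phi_t=\bigoplus_{n=1}^MA_{t,n}\psi_t(\lambda_n).$$

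Since $A_{t,n}$ is 1-Lipschitz in $t$, (9) bounds the norm of block $n$ of $\Phi_i-\Phi_j$ by $Cd_{ij}\,a_i(\lambda_{n-1})/\lambda_{n-1}$. The logarithms in $a_i$ telescope:

$$\sum_{n=1}^M\Big(\frac{a_i(\lambda_{n-1})}{\lambda_{n-1}}\Big)^q\le M+4\ln T.$$

As $q\le2$, it follows that $|\Phi_i-\Phi_j|^2\le C\Lambda d_{ij}^2$. Also $|\Phi_t|^2\le M$. For a large enough absolute $C_1$, the matrix $K_{ij}=\langle\Phi_i,\Phi_j\rangle/(C_1\Lambda)$ is in $\mathcal K$ and has diagonal at most one.

*Step 4: the posterior variance.* Fix $t$ and $u$, and put $r=r_t(u)$. Let $n\ge0$ be the least index with $8s_t(\lambda_n)<r$. Index $0$ fails and index $M$ qualifies, so $1\le n\le M$. Write $\lambda=\lambda_n$, $s=s_t(\lambda)$ and $A=A_{t,n}$. Minimality of $n$ gives $A\ge r/8$. The definition of $r$ gives $uN_t(8s)\le r^{-2}$.

Define

$$f_i=A_{i,n}\langle\psi_i(\lambda),\psi_t(\lambda)\rangle\big/\sqrt{C_1\Lambda}.$$

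These are the projections of the rescaled $\Phi_i$ onto one unit vector, so $K\succeq ff^\top$.

If $d_{ti}\le8s$, then $A_{i,n}\le A+r\le9A$, so $|f_i|\le9f_t$. Otherwise put $y=d_{ti}/\lambda>8$. Then $A_{i,n}\le A(1+y)$, and (9) gives

$$f_i^2\le Cf_t^2(1+y)^2e^{-2(2y)^q}\le Cf_t^2e^{-(2y)^q}.$$

By (8), $|f|^2\le Cf_t^2N_t(8s)$. Finally, (3) yields

$$\frac1{V_t(K,u)}\le\frac1{f_t^2}+CuN_t(8s)\le\frac{C\Lambda}{r^2}.\qquad∎$$

**Proof of theorem, inequalities.** We have $R\le L$ because $v_t(K)\le\rho_t$ on $\mathcal K$. Take $K$ from Lemma 4. Offline, (6) gives

$$R_{\rm off}\ge\sum_tV_t(K,1)\ge cL_{\rm off}/\Lambda.$$

Online, for $r<1$, we have $r_t(u)>r$ exactly when $ur^2N_t(r)<1$. Hence

$$\sum_t\int_0^1r_t(u)^2\,du=\sum_t\int_0^12r\min\Big\{1,\frac1{r^2N_t(r)}\Big\}\,dr=2Q.$$

By (5) and Lemma 4, $\Psi\ge cQ/\Lambda$. Theorem 3(a) and (b) now give $R_{\rm on}\ge cL_{\rm on}/\Lambda$. ∎

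**Proof of theorem, tightness.** Since $L_{\rm off}\le L_{\rm on}$ and $R_{\rm off}\le R_{\rm on}\le2\Psi$, it suffices to make $L_{\rm off}/\Psi$ large. Let $K$ attain $\Psi$, and write it as the Gram matrix of vectors $\phi_t$. Its eigenvalues are at most $T$. For an orthogonal projection $\Pi$ of rank $D$, the eigenvalues after the largest $D$ sum to at most $\operatorname{tr}((I-\Pi)K)$. Thus

$$\Psi\le D\ln(1+T)+\operatorname{tr}((I-\Pi)K).\tag{10}$$

*Euclidean norm.* Let $T=2^m$ be large and $\kappa^2=T^{-0.1}$. List $\{0,1\}^m$ as $y_1,\dots,y_T$, and set $d_{ij}=\kappa|y_i-y_j|$. Any order works, including a Gray code, which changes one bit per frame.

By the entropy bound on binomial sums, a Hamming ball of radius $m/100$ has at most $T^{0.081}$ points. Thus $r_t^2\ge\kappa^2m/100$, and (6) gives $L_{\rm off}\ge cT\kappa^2m$.

Along each edge of the cube, $\phi$ changes by at most $\kappa$. Its Fourier–Walsh coefficients therefore satisfy $\sum_S|S|\,|\hat\phi(S)|^2\le m\kappa^2/4$. Let $\Pi$ project onto degrees at most $m/4$. Then $D\le T^{0.82}$ and $\operatorname{tr}((I-\Pi)K)\le T\kappa^2$. By (10), $\Psi\le CT\kappa^2$, so the ratio is at least $cm$.

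For the single instance, use (4) with $g_t=\kappa y_t$, padded with zeros. Here (2) coincides with minimizing the weighted loss, and probability weights give

$$\mathcal E_t=\kappa^2\Big|\sum_iw_i(y_i-y_t)\Big|^2+|w|^2.$$

If at least half the weight lies within Hamming distance $m/100$ of $y_t$, then $|w|^2\ge T^{-0.081}/4$. Otherwise $\sum_iw_i(y_i-y_t)$ has $\ell_1$ norm at least $m/200$, because no coordinate has cancellation. Its squared Euclidean norm is then at least $m/200^2$. Either way, $\mathcal E_t\ge c\kappa^2m$.

*General norms.* There are arbitrarily large 3-regular graphs whose Laplacian spectral gap is at least an absolute constant (Hoory et al., 2006). Take one on $T$ vertices. Let $d$ be $\kappa$ times its graph distance, with $\kappa^2=T^{-1/2}$. The map $t\mapsto(d_{ti})_i$ realizes this metric in $\ell_\infty$.

A ball of graph radius $\frac14\log_2T$ has at most $3T^{1/4}$ vertices. For large $T$, this gives $r_t\ge\frac\kappa4\log_2T$, so $L_{\rm off}\ge c\sqrt T\ln^2T$. Let $\Pi$ project onto the constants. The spectral gap gives

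$$\operatorname{tr}((I-\Pi)K)\le C\sum_{\text{edges }ij}|\phi_i-\phi_j|^2\le C\sqrt T.$$

By (10), $\Psi\le C\sqrt T$, so the ratio is at least $c\ln^2T$. ∎
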